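\documentclass[notitlepage, onecolumn]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[noadjust]{cite}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fo}{\mathfrak{F}}
\newcommand{\Le}{\mathfrak{L}}

\title{A Short Proof of Containment for Second-order Multi-agent Systems Under Directed Graphs and Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The containment theorem of Abdessameud, Polushin, and Tayebi for double integrators exchanging delayed and intermittent samples is given a short, self-contained proof. The hypotheses are theirs: every follower is reachable from a leader, samples are taken on a common time grid, communication blackouts are bounded, each local feedback loop has real negative poles, and the leaders have vanishing accelerations and a common limiting velocity. We divide each signal by the running maximum of the errors and take the upper limit. This reduces the closed loop to two scalar inequalities per follower, and a maximum principle on the graph then gives boundedness and convergence together. For leaders whose accelerations are only bounded, the same computation gives an explicit ultimate error bound. The companion theorems, on nonlinear followers equipped with a tracking controller and on neutrally stable oscillators, are proved in the same way.
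\end{abstract}

\section{Introduction}

In the containment control problem, a group of followers must approach the convex hull of a group of moving leaders using only data received from neighbors. Over a real network these data arrive late and at irregular instants, and some are lost. Abdessameud, Polushin, and Tayebi \cite{APT} designed controllers for second-order agents that tolerate any finite bound on the communication blackouts, with gain conditions that involve neither this bound nor the graph. Their main result, \cite[Theorem 1]{APT}, concerns double integrators whose leaders settle to a common velocity. Their Theorems 2 and 3 concern nonlinear agents and oscillators.

The proof in \cite{APT} has several layers. Changes of variables bring the velocity observer and the position loop into a common cascade form. That form is shown to be input-to-output stable, and its gain matrix is computed. An M-matrix lemma from \cite{Mei} shows that the spectral radius of this matrix is less than one. The conclusion then comes from a small-gain theorem for delayed interconnections, for whose proof the reader is referred to the method of \cite{APT14}. The later work \cite{AT} on output regulation follows the same route.

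Other methods are available for delayed networks with nonnegative couplings. Comparison arguments for positive systems are developed in \cite{Liu, Feyz}, and positive systems are applied to containment in \cite{Shen}. Delay robustness of first-order consensus is studied in \cite{Moreau, Pros}. The elementary argument closest to ours is that of \cite{Bi}, for a formation controller with additional damping at every node. There, a first-crossing argument gives boundedness, and a second argument with upper limits gives convergence. The first stage is needed because an inequality between upper limits says nothing when both sides are infinite.

The contribution of this paper is a proof of the three theorems of \cite{APT}, under their original hypotheses, that needs no separate boundedness estimate. Once the errors are divided by their running maximum, their upper limits are automatically finite, and neither a delay nor a first-order lag can increase them. The required inequalities can therefore be read directly from the control law, with no terms for initial conditions or transients. We use no small-gain theorem, spectral radius, comparison system, or Lyapunov functional. The tools are Taylor's formula and the solution formula for $\tau\dot x+x=u$. The proof also turns the qualitative statement in \cite[Theorem 1]{APT} about persistent, bounded leader accelerations into an explicit bound.

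The ingredients have earlier sources. Upper limits serve as signal norms in \cite{Teel}, and comparing a signal with a running supremum is a standard device in adaptive control \cite{NA}. The maximum principle is the classical path argument for diagonally dominant matrices; see \cite{SC}. From \cite{APT} we take the controllers, the target trajectories, the splitting of the second-order loop into two lags of unit gain, the velocity estimation errors, and the coordinates for the oscillators. What we add is the combination of these devices, which replaces the technical lemma of \cite{APT} and the results on which it rests.

\section{Background and Problem Formulation}

We write $|\cdot|$ for the Euclidean norm, and all limits are taken as $t\to+\infty$. A \emph{signal} is a measurable, locally bounded function on $[0,\infty)$. It is \emph{bounded} (``uniformly bounded'' in \cite{APT}) exactly when $\limsup|x(t)|<\infty$. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere.

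\subsection{Graph theory background}

The agents are the followers $\Fo=\{1,\dots,m\}$ and the leaders $\Le=\{m+1,\dots,n\}$. We have $a_{ij}>0$ if agent $i$ receives data from agent $j\ne i$, in which case $(j,i)$ is an edge, and $a_{ij}=0$ otherwise. Leaders receive no data.

\begin{assumption}\label{A1}
Every follower can be reached from some leader along a directed path.
\end{assumption}

For $i\in\Fo$ put $\kappa_i=\sum_j a_{ij}$ and $w_{ij}=a_{ij}/\kappa_i$, so that $\sum_j w_{ij}=1$. The follower rows $[\mathcal L_1\ \ \mathcal L_2]$ of the Laplacian, with $\mathcal L_1\in\mathbb R^{m\times m}$, map $y\in\mathbb R^n$ to the vector with entries $\kappa_i(y_i-\sum_j w_{ij}y_j)$. Let $w$ be the smallest positive $w_{ij}$, and let
\[
K=w^{-1}+w^{-2}+\dots+w^{-m}.
\]

\begin{lemma}\label{L1}
Suppose Assumption~\ref{A1} holds. Let $c\ge0$, and let $y\in\mathbb R^n$ satisfy $y_j\le0$ for $j\in\Le$ and $y_i\le\sum_j w_{ij}y_j+c$ for $i\in\Fo$. Then $\max_i y_i\le Kc$.
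\end{lemma}

\begin{proof}
We may assume that $M=\max_i y_i$ is positive. For each edge $(j,i)$,
\[
w(M-y_j)\le\sum_l w_{il}(M-y_l)\le (M-y_i)+c.
\]
Start at a follower with $y_i=M$ and apply this inequality backwards along a path of at most $m$ edges from a leader $j$. The result is $M\le M-y_j\le Kc$.
\end{proof}

\subsection{Communication process}

On each edge, numbered packets are sent at discrete instants. Each may be delayed or lost.

\begin{assumption}\label{A2}
There is $T^*>0$ such that each edge carries an infinite sequence of packets whose sending times $t_1<t_2<\cdots$ and arrival times $t_1',t_2',\dots$ satisfy $t'_{l+1}-t_l\le T^*$.
\end{assumption}

\begin{assumption}\label{A3}
Packet number $k$ is sent at time $kT$, where $T>0$ is known to all agents.
\end{assumption}

Let $s_{ij}=s_{ij}(t)$ be the sending time of the newest packet from $j$ that $i$ holds at time $t$. For all large $t$,
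\begin{equation}\label{age}
t-T^*\le s_{ij}(t)\le t .
\end{equation}
Indeed, if $l$ is the last index with $t_l\le t-T^*$, then the packet sent at $t_{l+1}>t-T^*$ has arrived by time $t$. Until the first packet arrives, any bounded default values may be used. Between arrivals, the linear closed loops below are linear differential equations with locally bounded forcing, so their solutions exist for all $t\ge0$.

\subsection{Problem statement}

Let $p_i\in\mathbb R^N$ be the position of agent $i$, and let $\mathbf p_F$ and $\mathbf p_L$ stack the follower and leader positions. Define targets $r_i$ by
\begin{equation}\label{target}
r_j=p_j\quad(j\in\Le),\qquad r_i=\sum_j w_{ij}r_j\quad(i\in\Fo).
\end{equation}
Apply Lemma~\ref{L1} with $c=0$ to each coordinate of $\pm r$. It shows that zero leader data force $r=0$, so $\mathcal L_1$ is invertible and \eqref{target} has a unique solution. It also shows that nonnegative data give a nonnegative solution. Since constants solve \eqref{target}, each $r_i$ is a fixed convex combination of the leader positions. The errors
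\[
\tilde p_i=p_i-r_i,\qquad\text{that is,}\qquad \tilde{\mathbf p}_F=\mathbf p_F+(\mathcal L_1^{-1}\mathcal L_2\otimes I_N)\mathbf p_L,
\]
therefore bound the distances to the leaders' convex hull. The objective is $\tilde{\mathbf p}_F(t)\to0$.

\section{Technical Lemma}

Let $X:[0,\infty)\to[0,\infty)$ be continuous; in each application it is the total error along one fixed solution. For any signal $x$ define
\begin{equation}\label{norm}
\|x\|=\limsup_{t\to+\infty}\frac{|x(t)|}{\omega(t)},\qquad\text{where}\quad \omega(t)=1+\max_{0\le s\le t}X(s).
\end{equation}
This quantity is homogeneous and satisfies the triangle inequality. It is finite for bounded signals and zero for signals that tend to zero. Moreover, $\|X\|\le1$, whether or not $X$ is bounded.

\begin{lemma}\label{L2}
The following hold for signals $x$, $u$, and $b$.
\begin{itemize}
\item[i)] If $|x(t)|\le\sup_{t-T^*\le s\le t}|u(s)|$ for all large $t$, then $\|x\|\le\|u\|$.
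\item[ii)] If $\tau\dot x+x=u$ with $\tau\ge0$ (meaning $x=u$ when $\tau=0$), then $\|x\|\le\|u\|$.
\item[iii)] If $\ddot x+k_d\dot x+k_px=k_pu$ with $k_p,k_d>0$ and $k_d^2\ge4k_p$, then $\|x\|\le\|u\|$ and $\|\dot x\|\le k_d\|u\|$.
\item[iv)] If $b$ is bounded and $\|X\|\le C\|b\|$ for some constant $C$, then $\omega$ has a finite limit $\omega_\infty$. Hence $\limsup|x(t)|=\omega_\infty\|x\|$ for every signal $x$.
\end{itemize}
\end{lemma}

\begin{proof}
The four short verifications are in Appendix~\ref{app}.
\end{proof}

\section{Containment Control of Double-Integrators}\label{sec:double}

Let all agents obey
\begin{equation}\label{model}
\dot p_i=v_i,\qquad \dot v_i=\Gamma_i,
\end{equation}
and put $g(t)=\max_{j\in\Le}|\Gamma_j(t)|$. Convergence is proved under the following condition on the leaders.

\begin{assumption}\label{A4}
The signal $g$ is bounded, $g(t)\to0$, and there is $v_d\in\mathbb R^N$ with $v_j(t)\to v_d$ for all $j\in\Le$.
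\end{assumption}

We recall the controllers of \cite{APT}. Agent $j$ transmits $p_j$ and a velocity estimate $\hat v_j$, with $\hat v_j=v_j$ for leaders. From its newest packets, follower $i$ forms
\begin{equation}\label{received}
\mu_i=\sum_j w_{ij}\hat v_j(s_{ij}),\qquad
\vartheta_i=\sum_j w_{ij}\big(p_j(s_{ij})+(t-s_{ij})\hat v_j(s_{ij})\big).
\end{equation}
It then applies
\begin{align}
\dot{\hat v}_i&=-L_{p_i}(\hat v_i-\mu_i),\label{obs}\\
\theta_i(\dot\psi_i-\hat v_i)+\psi_i&=\vartheta_i,\label{ref}\\
\Gamma_i&=-k_{d_i}(\check v_i-\hat v_i)-k_{p_i}(p_i-\psi_i),\label{input}
\end{align}
with $L_{p_i},k_{p_i},k_{d_i}>0$ and $\theta_i\ge0$. The choices $\theta_i=0$ and $\theta_i=1/k_{\psi_i}$ give the unfiltered and filtered references, equations (13) and (14) of \cite{APT}. The velocity used in \eqref{input} is either measured or reconstructed:
\begin{equation}\label{vel}
\check v_i=v_i,\qquad\text{or}\qquad \check v_i=\phi_i+p_i\quad\text{with}\quad\dot\phi_i=-(\phi_i+p_i)+\Gamma_i .
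\end{equation}

\begin{theorem}\label{T1}
Consider \eqref{model}--\eqref{vel} under Assumptions~\ref{A1}--\ref{A3}, with $g$ bounded and with arbitrary initial conditions. Suppose that $x^2+k_{d_i}x+k_{p_i}$ has real roots for each $i\in\Fo$. Then, for every follower, $\tilde p_i$ and $\dot v_i$ are bounded and
\begin{equation}\label{ultimate}
\limsup|\tilde p_i(t)|\le Kc_2\limsup g(t),
\end{equation}
where
\[
c_1=\max_{i\in\Fo}\Big(T^*+\frac1{L_{p_i}}\Big),\qquad
c_2=\max_{i\in\Fo}\Big[\Big(T^*+\theta_i+\frac{k_{d_i}}{k_{p_i}}\Big)Kc_1+\frac{(T^*)^2}{2}+\frac1{k_{p_i}}\Big].
\]
If Assumption~\ref{A4} holds, then in addition $v_i$ is bounded, $v_i(t)\to v_d$, and $\tilde p_i(t)\to0$.
\end{theorem}

\begin{proof}
Put $z_i=\hat v_i-\dot r_i$; both $\tilde p_i$ and $z_i$ vanish for leaders. Use \eqref{norm} with $X=\sum_i(|\tilde p_i|+|z_i|)$, so that all $\|\tilde p_i\|$ and $Z=\max_i\|z_i\|$ are finite.

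For followers put $\tilde\psi_i=\psi_i-r_i$ and $\tilde\phi_i=\check v_i-v_i$. In both cases of \eqref{vel} we have $\dot{\tilde\phi}_i=-\tilde\phi_i$, so $\|\tilde\phi_i\|=0$. Equations \eqref{obs}--\eqref{input} read
\begin{align}
L_{p_i}^{-1}\dot z_i+z_i&=(\mu_i-\dot r_i)-L_{p_i}^{-1}\ddot r_i,\label{e1}\\
\theta_i\dot{\tilde\psi}_i+\tilde\psi_i&=(\vartheta_i-r_i)+\theta_iz_i,\label{e2}\\
\ddot{\tilde p}_i+k_{d_i}\dot{\tilde p}_i+k_{p_i}\tilde p_i&=k_{p_i}u_i,\qquad
u_i:=\tilde\psi_i+\frac{k_{d_i}(z_i-\tilde\phi_i)-\ddot r_i}{k_{p_i}}.\label{e3}
\end{align}
By \eqref{target} and \eqref{received},
\begin{align*}
\mu_i-\dot r_i&=\sum_j w_{ij}\Big(z_j(s_{ij})+\big[\dot r_j(s_{ij})-\dot r_j(t)\big]\Big),\\
\vartheta_i-r_i&=\sum_j w_{ij}\Big(\tilde p_j(s_{ij})+(t-s_{ij})z_j(s_{ij})+\big[r_j(s_{ij})+(t-s_{ij})\dot r_j(s_{ij})-r_j(t)\big]\Big).
\end{align*}
The square brackets are Taylor remainders, and $|\ddot r_j|\le g$ by convexity. Thus \eqref{age} and Lemma~\ref{L2}\,i) give
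\begin{equation}\label{taylor}
\begin{aligned}
\|\mu_i-\dot r_i\|&\le\sum_j w_{ij}\|z_j\|+T^*\|g\|,\\
\|\vartheta_i-r_i\|&\le\sum_j w_{ij}\|\tilde p_j\|+T^*Z+\tfrac12(T^*)^2\|g\|.
\end{aligned}
\end{equation}

Lemma~\ref{L2}\,ii), applied to \eqref{e1}, now yields
\begin{equation}\label{first}
\|z_i\|\le\sum_j w_{ij}\|z_j\|+c_1\|g\|,
\end{equation}
so $Z\le Kc_1\|g\|$ by Lemma~\ref{L1}. Items iii) and ii), applied to \eqref{e3} and \eqref{e2}, then yield
\begin{equation}\label{second}
\|\tilde p_i\|\le\|u_i\|\le\|\vartheta_i-r_i\|+\Big(\theta_i+\frac{k_{d_i}}{k_{p_i}}\Big)Z+\frac{\|g\|}{k_{p_i}}
\le\sum_j w_{ij}\|\tilde p_j\|+c_2\|g\|,
\end{equation}
so $\|\tilde p_i\|\le Kc_2\|g\|$ by Lemma~\ref{L1}.

Hence $\|X\|\le mK(c_1+c_2)\|g\|$. By item iv), all these estimates hold with $\limsup|\cdot|$ in place of $\|\cdot\|$, which proves \eqref{ultimate}. By \eqref{second}, item iii), and \eqref{e3} in turn, the upper limits of $|u_i|$, $|\dot{\tilde p}_i|$, and $|\ddot{\tilde p}_i|$ are also at most a constant times $\limsup g$. The remaining claims follow from $\dot v_i=\ddot r_i+\ddot{\tilde p}_i$ and $v_i=\dot r_i+\dot{\tilde p}_i$, since Assumption~\ref{A4} gives $\limsup g=0$ and $\dot r_i\to v_d$.
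\end{proof}

Theorem~\ref{T1} covers all four controllers of \cite[Theorem 1]{APT}. That theorem also asserts that the gains can reduce the effect of persistent leader accelerations when $T^*$ is small or the leader velocities vary slowly. Inequality \eqref{ultimate} makes this precise. For $L_{p_i}=\lambda$, $k_{d_i}=2\lambda$, and $k_{p_i}=\lambda^2$, its right-hand side decreases, as $\lambda\to\infty$, to
\[
K\Big(K\big(T^*+\max_i\theta_i\big)+\tfrac12T^*\Big)\,T^*\limsup g(t),
\]
which tends to zero with either $T^*$ or $\limsup g$.

\begin{remark}
Suppose Assumption~\ref{A4} holds and the followers use $\hat v_i\equiv v_d$ instead of \eqref{obs}. Then $z_i\to0$, so $Z=0$ and \eqref{first} is not needed. The rest of the proof gives \cite[Corollary 1]{APT}.
\end{remark}

\section{Containment Control of Nonlinear Second-Order Multi-agents}

Keep the leaders and the transmitted data of Section~\ref{sec:double}, and let the followers obey $\dot p_i=v_i$, $\dot v_i=F_i(p_i,v_i,\Gamma_i)$ with $F_i$ locally Lipschitz. The reference velocity of \cite{APT} is generated, with arbitrary positive gains, by
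\begin{equation}\label{nl}
\begin{aligned}
v_{r_i}&=-\lambda_i(p_i-\eta_{i,1})+\hat v_i,\\
\dot\eta_{i,1}&=-k_{p_i}(\eta_{i,1}-\eta_{i,2})+\hat v_i,&\qquad \dot{\hat v}_i&=-L_{p_i}(\hat v_i-\sigma_i),\\
\dot\eta_{i,2}&=-k_{d_i}(\eta_{i,2}-\vartheta_i)+\hat v_i,& \dot\sigma_i&=-L_{d_i}(\sigma_i-\mu_i).
\end{aligned}
\end{equation}

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1}--\ref{A4} hold. Suppose that each follower's input keeps $e_i=v_i-v_{r_i}$ bounded, and ensures $e_i(t)\to0$ whenever $v_{r_i}$ and $\dot v_{r_i}$ are bounded. Then, for arbitrary initial conditions and all $i\in\Fo$, the signals $v_i$ and $\tilde p_i$ are bounded, $v_i(t)\to v_d$, and $\tilde p_i(t)\to0$.
\end{theorem}

\begin{proof}
Together with $\dot p_i=v_{r_i}+e_i$, system \eqref{nl} is linear with the bounded inputs $e_i$, so there is no finite escape time. Keep $z_i$, $X$, and $Z$ as before, and put $b=g+\sum_i|e_i|$. With $\tilde\sigma_i=\sigma_i-\dot r_i$ and $\tilde\eta_{i,l}=\eta_{i,l}-r_i$, we have
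\begin{align*}
L_{d_i}^{-1}\dot{\tilde\sigma}_i+\tilde\sigma_i&=(\mu_i-\dot r_i)-\ddot r_i/L_{d_i},&
k_{d_i}^{-1}\dot{\tilde\eta}_{i,2}+\tilde\eta_{i,2}&=(\vartheta_i-r_i)+z_i/k_{d_i},\\
L_{p_i}^{-1}\dot z_i+z_i&=\tilde\sigma_i-\ddot r_i/L_{p_i},&
k_{p_i}^{-1}\dot{\tilde\eta}_{i,1}+\tilde\eta_{i,1}&=\tilde\eta_{i,2}+z_i/k_{p_i},\\
&&\lambda_i^{-1}\dot{\tilde p}_i+\tilde p_i&=\tilde\eta_{i,1}+(z_i+e_i)/\lambda_i.
\end{align*}
Apply Lemma~\ref{L2}\,ii) down each column, starting from \eqref{taylor}. For some constant $C$,
\[
\|z_i\|\le\sum_j w_{ij}\|z_j\|+C\|b\|,\qquad
\|\tilde p_i\|\le\sum_j w_{ij}\|\tilde p_j\|+C(Z+\|b\|).
\]
By Lemma~\ref{L1} and Lemma~\ref{L2}\,iv), the upper limits of $|z_i|$ and $|\tilde p_i|$ are at most a constant times $\limsup b$. The same then holds for $|\tilde\sigma_i|$ and $|\tilde\eta_{i,l}|$. Since $\dot r_i$ is bounded, so are $\hat v_i$, $v_{r_i}$, $v_i$, $\dot\eta_{i,1}$, and $\dot{\hat v}_i$, and hence also $\dot v_{r_i}$. Therefore $e_i\to0$, so $\limsup b=0$ and all five errors tend to zero. Finally, $v_i-\dot r_i=\dot{\tilde p}_i\to0$ by the last equation in the right-hand column.
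\end{proof}

\begin{remark}
The technical lemma \cite[Lemma 2]{APT}, which we have not used, follows in the same way. There the leaders obey $\dot p_j=\Psi_j$, and follower $i$ is a chain
\[
\dot y_{i,l}=-h_{i,l}(y_{i,l}-y_{i,l+1})+\Phi_{i,l}\quad(0\le l\le q_i),\qquad
y_{i,0}=p_i,\quad y_{i,q_i+1}=\sum_j w_{ij}p_j(s_{ij}),
\]
with $h_{i,l}>0$. Let $b$ be the maximum of all $|\Psi_j|$ and $|\Phi_{i,l}|$, assumed bounded, and let $X=\sum_i|\tilde p_i|$. Items i) and ii), applied to $y_{i,l}-r_i$, give $\|\tilde p_i\|\le\sum_j w_{ij}\|\tilde p_j\|+c\|b\|$ with $c=T^*+2\max_i\sum_l h_{i,l}^{-1}$. Thus $\limsup|\tilde p_i|\le Kc\limsup b$. The upper limits of $|y_{i,l}-r_i|$, and hence of $|\dot y_{i,l}|$, are likewise at most a constant times $\limsup b$.
\end{remark}

\section{Containment Control of Oscillator Systems}

Now let all agents obey $\dot p_i=v_i$, $\dot v_i=S_1p_i+S_2v_i+\Gamma_i$, with $\Gamma_j\equiv0$ and $\hat v_j=v_j$ for leaders.

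\begin{assumption}\label{A5}
The matrix $S=\begin{bmatrix}0&I_N\\S_1&S_2\end{bmatrix}$ has only semisimple eigenvalues on the imaginary axis. Equivalently, $e^{St}$ is bounded for $t\in\mathbb R$.
\end{assumption}

With the stacked vectors $x_i=(p_i,\hat v_i)$, the controller of \cite{APT} is
\begin{equation}\label{osc}
\begin{aligned}
\Gamma_i&=-(k_{d_i}I_N+S_2)(\check v_i-\hat v_i)-k_{p_i}(p_i-\psi_{i,1})+2\sigma_i,\\
\dot\sigma_i&=S_1(\check v_i-\hat v_i)+(S_2-k_{d_i}I_N)\sigma_i-k_{p_i}(\hat v_i-\psi_{i,2}),\\
\dot{\hat v}_i&=S_1p_i+S_2\hat v_i+\sigma_i,\\
\psi_i&=(\psi_{i,1},\psi_{i,2})=\sum_j w_{ij}e^{S(t-s_{ij})}x_j(s_{ij}).
\end{aligned}
\end{equation}
Here either $\check v_i=v_i$, or $\check v_i=k_{\phi_i}(\phi_i+p_i)$ with
\begin{equation}\label{oscobs}
\dot\phi_i=(S_2-k_{\phi_i}I_N)(\phi_i+p_i)+(\Gamma_i+S_1p_i)/k_{\phi_i}.
\end{equation}

\begin{theorem}\label{T3}
Let Assumptions~\ref{A1}--\ref{A3} and \ref{A5} hold. Suppose that all gains are positive, that $x^2+k_{d_i}x+k_{p_i}$ has real roots, and that $S_2-k_{\phi_i}I_N$ is Hurwitz whenever \eqref{oscobs} is used. Then, for arbitrary initial conditions, all closed-loop signals are bounded, $\tilde{\mathbf p}_F(t)\to0$, and $\mathbf v_F(t)+(\mathcal L_1^{-1}\mathcal L_2\otimes I_N)\mathbf v_L(t)\to0$.
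\end{theorem}

\begin{proof}
The error $\tilde\phi_i=\check v_i-v_i$ is either zero or solves $\dot{\tilde\phi}_i=(S_2-k_{\phi_i}I_N)\tilde\phi_i$, so it tends to zero. For $y_i=(v_i-\hat v_i,\sigma_i)$, equations \eqref{osc} give
\[
\dot x_i=Sx_i+y_i,\qquad \dot y_i=Sy_i-k_{d_i}y_i-k_{p_i}(x_i-\psi_i)+\epsilon_i,
\]
where $\epsilon_i=\big(-(k_{d_i}I_N+S_2)\tilde\phi_i,\ S_1\tilde\phi_i\big)\to0$. The vector $\rho_i=(r_i,\dot r_i)$ is a fixed convex combination of leader states, so $\rho_i(t)=e^{St}\rho_i(0)$. Hence $\xi_i=e^{-St}(x_i-\rho_i)$, which vanishes for leaders, satisfies for followers $\dot\xi_i=e^{-St}y_i$ and
\[
\ddot\xi_i+k_{d_i}\dot\xi_i+k_{p_i}\xi_i=k_{p_i}e^{-St}(\psi_i-\rho_i)+e^{-St}\epsilon_i .
\]
By \eqref{target}, $e^{-St}(\psi_i-\rho_i)=\sum_j w_{ij}\xi_j(s_{ij})$ for large $t$. Take $X=\sum_i|\xi_i|$. Lemma~\ref{L2}\,i) and iii) give $\|\xi_i\|\le\sum_j w_{ij}\|\xi_j\|$. So $\|\xi_i\|=0$ by Lemma~\ref{L1}, and then $\|\dot\xi_i\|=0$ by item iii). Item iv) with $b=0$ shows that $\xi_i\to0$ and $\dot\xi_i\to0$. Thus $x_i-\rho_i\to0$ and $y_i\to0$, which gives both limits. Since $\rho_i$ is bounded, so are $x_i$, $y_i$, $\psi_i$, $\phi_i$, and $\Gamma_i$.
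\end{proof}

\section{Conclusion}

The three containment theorems of \cite{APT} follow, under their original hypotheses, from a maximum principle on the graph and the normalized upper limit \eqref{norm}. For double integrators, the two inequalities \eqref{first} and \eqref{second} give boundedness, convergence, and the ultimate bound \eqref{ultimate}. Because the argument discards transients, it provides no convergence rate; the theorems of \cite{APT} do not state one either.

\appendix

\section{Proof of Lemma~\ref{L2}}\label{app}

In items i) and ii), we may assume $\|u\|<\infty$. Fix $c>\|u\|$. Since $\omega$ is nondecreasing, there is $t_0$ such that $|u(s)|\le c\,\omega(t)$ whenever $t_0\le s\le t$.

i) For large $t$ we get $|x(t)|\le c\,\omega(t)$. Let $c$ decrease to $\|u\|$.

ii) For $\tau>0$ and $t\ge t_0$,
\[
|x(t)|\le e^{-(t-t_0)/\tau}|x(t_0)|+\frac1\tau\int_{t_0}^te^{-(t-s)/\tau}|u(s)|\,ds
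\le e^{-(t-t_0)/\tau}|x(t_0)|+c\,\omega(t).
\]
Hence $\|x\|\le c$, and we conclude as in i).

iii) The characteristic roots are $-\alpha$ and $-\beta$ with $0<\alpha\le\beta$. The signal $y=x+\dot x/\alpha$ satisfies $\dot y/\beta+y=u$. Applying ii) twice gives $\|x\|\le\|y\|\le\|u\|$. Therefore $\|\dot x\|=\alpha\|y-x\|\le2\alpha\|u\|\le k_d\|u\|$.

iv) Suppose $\omega\to\infty$. Then $\|b\|=0$, so $\|X\|=0$. But $X$ equals its running maximum at arbitrarily large times, and along these times $X/\omega=1-1/\omega\to1$. This is a contradiction. \hfill$\square$

\end{document}
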